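\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corol}{\sc Corollary}
\theoremstyle{definition}
\newtheorem{defn}{\sc Definition}
\newtheorem{examp}{\sc Example}
\newtheorem{remk}{\sc Remark}
\numberwithin{equation}{section}
\newcommand{\al}{\alpha}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title{The Fiedler--Pt\'ak Theorem Beyond Hidden $Z$-Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Jana, Dutta and Das proved that a hidden $Z$-matrix $A$ is a $P_0$-matrix if $Ax\geq0$ for some $x>0$. We replace the hidden $Z$ property by a strictly weaker one: some solution of the linear complementarity problem depends continuously on the strictly feasible right-hand side. For such a matrix, the vector $x$ exists if and only if $A$ is row adequate, and we then determine the rank of every principal submatrix. We also give necessary and sufficient conditions for row sufficiency and for the $P_0$ property. Finally, we find the largest class on which the Fiedler--Pt\'ak implication holds, among the classes closed under principal submatrices, positive diagonal pivots and nonnegative diagonal shifts.\\

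\noindent{\bf Keywords:} Hidden $Z$-matrix, linear complementarity problem, continuous selection, principal pivot transform, $P_0$-matrix, row adequate matrix.\\

\noindent{\bf AMS subject classifications:} 90C33, 15A39, 15B48.
\end{abstract}

\section{Introduction}
For $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with
\begin{equation}\label{feas}
w=q+Az\geq0,\qquad z\geq0,
\end{equation}
\begin{equation}\label{comp}
z^Tw=0.
\end{equation}
Mangasarian \cite{man} reduced this problem to a linear program when there are $Z$-matrices $X,Y$ and vectors $r,s\geq0$ such that
\begin{equation}\label{hid}
AX=Y,\qquad r^TX+s^TY>0.
\end{equation}
Such an $A$ is called a hidden $Z$-matrix. Pang \cite{pang} showed that it is a $P$-matrix exactly when $Ax>0$ for some $x>0$. The corresponding statement with a weak inequality is
\begin{equation}\label{FP}
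Ax\geq0\ \text{ for some }x>0\quad\Longrightarrow\quad A\text{ is a $P_0$-matrix}.
\end{equation}
Fiedler and Pt\'ak \cite{fp} proved (\ref{FP}) for $Z$-matrices. Its extension to hidden $Z$-matrices is the main theorem of Jana, Dutta and Das \cite[Theorem 3.2]{jdd}. Semimonotonicity in this setting is discussed in \cite{chu,dn,jdd}. For the much wider class $Q_0$, Miri and Effati \cite{me} recently proved Stone's conjecture that a matrix is $P_0$ when all its principal pivot transforms are semimonotone. The implication (\ref{FP}) fails on $Q_0$.

For a hidden $Z$-matrix, the least-element solution is Lipschitz continuous in $q$; see \cite{cp,ms}. We show that continuity alone suffices for (\ref{FP}). Call $A$ a $CS$-matrix if a solution of LCP$(q,A)$ can be selected continuously on the interior of the set of feasible $q$. This class properly contains the hidden $Z$-matrices. Our main results, Theorems \ref{main} and \ref{p0}, give the following equivalences for every $CS$-matrix $A$:
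\begin{center}
\begin{tabular}{lcl}
$A$ is row adequate & $\iff$ & some $x>0$ has $Ax\geq0$;\\
$A$ is row sufficient & $\iff$ & some $x\geq0$ has $Ax\geq0$ and $x+Ax>0$;\\
$A$ is a $P_0$-matrix & $\iff$ & $A+\epsilon I$ has positive value for all $\epsilon>0$.
\end{tabular}
\end{center}
Row adequate matrices form a proper subclass of $P_0$. So the first line weakens the hypothesis of the theorem in \cite{jdd}, strengthens its conclusion and supplies a converse. Theorem \ref{struct} describes all the matrices to which that line applies, with the ranks of their principal submatrices. Theorem \ref{max} shows that, subject to three natural closure requirements, the extension cannot be carried further.

Continuous selections for parametric variational inequalities are studied by Han and Pang \cite{hp}. Continuity of the entire solution set of LCP$(q,A)$, a different requirement, is studied in \cite{gow,mps1,mps2}. The closest precursor of our method is property $(**)$ of Murthy, Parthasarathy and Sriparna \cite{mps2}: in every principal pivot transform, each row with a nonpositive diagonal entry is nonpositive. They proved that a matrix with this property and positive value is a $P$-matrix. Even $Z$-matrices can violate $(**)$. We impose the same sign condition only on a suitable family of transforms, and prove that this characterizes the $CS$-matrices.

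Section 2 fixes notation and lists the known results that we use. Section 3 contains the theorems, examples and a linear programming test for the $P_0$ property. Section 4 concludes.

\section{Preliminaries}
All matrices are real and inequalities are entrywise. We write $e_i$ for the unit vectors, $e$ for their sum, $x\circ y$ for the entrywise product and $\supp x=\{i:x_i\neq0\}$. For $\al\subseteq[n]=\{1,\ldots,n\}$, the complement is $\bar\al$, and $\al\sd i$ is the symmetric difference of $\al$ and $\{i\}$. We put $p_A(\al)=\det A_{\al\al}$, with $p_A(\emptyset)=1$. The set of solutions of (\ref{feas})--(\ref{comp}) is SOL$(q,A)$. The cone of feasible right-hand sides and its dual are
\[
F(A)=\{w-Az: w,z\geq0\},\qquad F^*(A)=\{y\geq0: A^Ty\leq0\}.
\]
The interior of $F(A)$ is denoted by $\Omega(A)$. It is convex, and it contains every $q$ for which $q+Az>0$ for some $z\geq0$.

Let $C(\al)$ be the matrix whose $i$th column is $-A_{\cdot i}$ for $i\in\al$ and $e_i$ otherwise, and let $\pos C(\al)$ be the cone generated by its columns. If $p_A(\al)\neq0$, the principal pivot transform (PPT) of $A$ on $\al$ is
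\[
A^\al=-C(\al)^{-1}C(\bar\al).
\]
Exchanging $z_\al$ with $w_\al$ turns LCP$(q,A)$ into LCP$(C(\al)^{-1}q,A^\al)$, and $F(A^\al)=C(\al)^{-1}F(A)$. We use the standard identities \cite{cps}
\begin{equation}\label{ppt}
p_{A^\al}(\beta)=\frac{p_A(\al\sd\beta)}{p_A(\al)},\qquad (A^\al)^\beta=A^{\al\sd\beta},
\end{equation}
and $(A_{\beta\beta})^\al=(A^\al)_{\beta\beta}$ for $\al\subseteq\beta$. Let $\eta(\al,i)^T$ be the $i$th row of $C(\al)^{-1}$. Then $\eta(\al,i)^TC(\al)=e_i^T$ and $\eta(\al,i)^TC(\bar\al)=-(A^\al)_{i\cdot}$, so
\begin{equation}\label{eta}
\eta(\al,i)\in F^*(A)\iff (A^\al)_{i\cdot}\leq0.
\end{equation}

The value $v(A)$ of the matrix game $A$ is positive when $Ax>0$ for some $x\geq0$, in which case one can take $x>0$. By the minimax theorem, $v(A)>0$ if and only if $F^*(A)=\{0\}$.

We call a square matrix $A$\\
$-$ a $P\,(P_0)$-matrix if $p_A(\al)>0\ (\geq0)$ for every $\al$;\\
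$-$ a $Z$-matrix if $a_{ij}\leq0$ for $i\neq j$, and a $K$-matrix if it is both $Z$ and $P$;\\
$-$ an $E_0$-matrix, or semimonotone, if every nonzero $x\geq0$ has an index $i$ with $x_i>0$ and $(Ax)_i\geq0$;\\
$-$ a $Q_0$-matrix if LCP$(q,A)$ is solvable for every $q\in F(A)$;\\
$-$ row sufficient if $y\circ A^Ty\leq0$ implies $y\circ A^Ty=0$;\\
$-$ row adequate if $y\circ A^Ty\leq0$ implies $A^Ty=0$.

The proofs rely on the following known results.

\begin{theorem}[\cite{cps}]\label{kW}
Suppose that (\ref{hid}) holds. Let $W(\al)$ have the rows of $Y$ in the positions $\al$ and the rows of $X$ elsewhere. Then $X$ is nonsingular, and $W(\al)$ is a $K$-matrix for at least one $\al$.
\end{theorem}

\begin{theorem}[\cite{fp,cps}]\label{kK}
A $Z$-matrix with positive leading principal minors is a $K$-matrix. A $K$-matrix has a nonnegative inverse, and its Schur complements are $K$-matrices.
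\end{theorem}

\begin{theorem}[{\cite[Chapters 3 and 7]{cps}}]\label{kP}
Let $A\in R^{n\times n}$.
\begin{enumerate}[(i)]
\item $A\in P$ if and only if $y\circ A^Ty\leq0$ implies $y=0$. In that case LCP$(q,A)$ has a unique solution for every $q$, and the solution is continuous in $q$.
\item $A\in P_0$ if and only if $A+\epsilon I\in P$ for all $\epsilon>0$. Moreover $P_0\subseteq E_0$.
\item $A\in E_0$ if and only if $A^T\in E_0$, and if and only if SOL$(q,A)=\{0\}$ for all $q>0$.
\item $A$ is row adequate if and only if $A\in P_0$ and the rows of $A$ indexed by $\al$ are linearly dependent whenever $p_A(\al)=0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[\cite{tuc}]\label{kT}
For every $A\in R^{n\times n}$ there are $x\geq0$ and $y\in F^*(A)$ with $Ax\geq0$, $x-A^Ty>0$ and $y+Ax>0$.
\end{theorem}

\section{Main results}
We begin with one analytic and one algebraic definition, which will turn out to be equivalent.

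\begin{defn}
A \emph{continuous selection} for $A$ is a continuous map $\zeta:\Omega(A)\to R^n$ with $\zeta(q)\in\text{SOL}(q,A)$ for all $q$. We write $A\in CS$ if such a map exists. We write $A\in CS_a$ if there is one that is \emph{anchored}, meaning that $\zeta(q)=0$ for all $q>0$.
\end{defn}

\begin{defn}
A \emph{pivot family} for $A$ is a nonempty collection $\Delta$ of sets $\al$ with $p_A(\al)\neq0$ such that, for all $\al\in\Delta$ and $i\in[n]$,
\[
\text{either}\quad (A^\al)_{i\cdot}\leq0,\qquad\text{or}\quad (A^\al)_{ii}>0\ \text{ and }\ \al\sd i\in\Delta .
\]
\end{defn}

If $\al\in\Delta$, then by (\ref{ppt}) the sets $\al\sd\beta$ with $\beta\in\Delta$ form a pivot family for $A^\al$ that contains $\emptyset$. We will use this to reduce arguments to the case $\al=\emptyset$.

\begin{theorem}\label{hz}
If (\ref{hid}) holds, then $\Delta=\{\al: W(\al)\text{ is a $K$-matrix}\}$ is a pivot family for $A$.
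\end{theorem}
\begin{proof}
The family is nonempty by Theorem \ref{kW}. From $Y=AX$ we get $\det W(\al)=p_A(\al)\det X$ for every $\al$. Let $\al\in\Delta$. Then $M=A^\al$ exists, and the exchange of variables defining $M$ gives $MU=V$ for the $Z$-matrices $U=W(\al)$ and $V=W(\bar\al)$. Fix $i$ and put $\beta=[n]\setminus\{i\}$.

Suppose $m_{ii}>0$. The $Z$-matrix $W(\al\sd i)$ has the $K$-matrix $U_{\beta\beta}$ as a principal submatrix, and its determinant is $m_{ii}\det U>0$. Placing $i$ last and applying Theorem \ref{kK}, we get $\al\sd i\in\Delta$.

Suppose $m_{ii}\leq0$. Then $M_{i\beta}U_{\beta\beta}=V_{i\beta}-m_{ii}U_{i\beta}\leq0$. Multiplying by $U_{\beta\beta}^{-1}\geq0$ gives $M_{i\beta}\leq0$, so $M_{i\cdot}\leq0$.
\end{proof}

The next lemma is the main tool. It expresses every vector whose sign is reversed by $A^T$ through nonnegative vectors of the same kind.

\begin{lemma}\label{key}
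Let $\Delta$ be a pivot family for $A$, and let $y\circ A^Ty\leq0$.
\begin{enumerate}[(i)]
\item The vector $y$ is a difference of two elements of $F^*(A)$.
\item If $\emptyset\in\Delta$ and $y\geq0$, then $y\in F^*(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Treat the $2n$ columns $e_i$ and $-A_{\cdot i}$ as distinct labelled objects, and write $i(c)$ for the index of a column $c$. Call a set $\tau$ of columns a \emph{face} if it is contained in the set of columns of $C(\al)$ for some $\al\in\Delta$. Fix $\sigma\in\{1,-1\}^n$ and let $G$ be the convex cone $\sum_i\sigma_iF^*(A)$. For a face $\tau$, let $H(\tau)$ consist of the vectors $h$ such that
\[
\begin{array}{ll}
h^Tc=0 & \text{for all }c\in\tau,\\
\sigma_{i(c)}h^Tc\geq0 & \text{for all }c\notin\tau\text{ such that }\tau\cup\{c\}\text{ is a face}.
\end{array}
\]
We prove $H(\tau)\subseteq G$ by downward induction on $|\tau|$. If $|\tau|=n$, then $H(\tau)=\{0\}$.

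Let $\tau$ consist of all the columns of $C(\al)$ except the $i$th, where $\al\in\Delta$. Every $h\in H(\tau)$ has the form $t\sigma_i\eta(\al,i)$ with $t\geq0$. If $(A^\al)_{i\cdot}\leq0$, then $h\in G$ by (\ref{eta}). Otherwise $(A^\al)_{ii}>0$, and the other column $c'$ of index $i$ also extends $\tau$ to a face. Then $0\leq\sigma_ih^Tc'=-t(A^\al)_{ii}$, so $h=0$.

Now let $|\tau|\leq n-2$. The polyhedral cone $H(\tau)$ lies in the subspace $\tau^\perp$, whose dimension is at least two. The cone contains no line, because its constraints involve all the columns of some nonsingular $C(\al)$. It is therefore generated by its extreme rays. Let $h$ span such a ray. Then $h$ is not interior to $H(\tau)$ relative to $\tau^\perp$, so $h^Tc=0$ for some $c\notin\tau$ such that $\tau\cup\{c\}$ is a face. Since subsets of faces are faces, $h\in H(\tau\cup\{c\})\subseteq G$. This completes the induction.

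For (i), the numbers $y^Te_i$ and $y^T(-A_{\cdot i})$ have a nonnegative product for each $i$. Hence $\sigma$ can be chosen so that $y\in H(\emptyset)\subseteq G\subseteq F^*(A)-F^*(A)$.

For (ii), take $\sigma=e$ and $\tau=\{e_j:y_j=0\}$, which is a face because $\emptyset\in\Delta$. A column outside $\tau$ that extends $\tau$ to a face has an index $i$ with $y_i>0$, and then $(A^Ty)_i\leq0$. Hence $y\in H(\tau)\subseteq G=F^*(A)$.
\end{proof}

\begin{lemma}\label{sub}
Let $\Delta$ be a pivot family for $A$ with $\emptyset\in\Delta$, and let $\beta\neq\emptyset$.
\begin{enumerate}[(i)]
\item $\{\al\in\Delta:\al\subseteq\beta\}$ is a pivot family for $A_{\beta\beta}$.
\item If $q_\beta=0$ for some $q\in\Omega(A)$, then $A_{\beta\beta}\in P$ and every subset of $\beta$ belongs to $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $(A_{\beta\beta})^\al=(A^\al)_{\beta\beta}$.

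For (ii), extend an element of $F^*(A_{\beta\beta})$ by zeros to $y\in R^n$. Then $y\geq0$ and $y\circ A^Ty\leq0$, so $y\in F^*(A)$ by Lemma \ref{key}(ii). Since $y^Tq=0$ and $q$ is interior to $F(A)$, we get $y=0$. Thus $F^*(A_{\beta\beta})=\{0\}$. Lemma \ref{key}(i), applied to $A_{\beta\beta}$, and Theorem \ref{kP}(i) now give $A_{\beta\beta}\in P$. If $\al\in\Delta$, $\al\subseteq\beta$ and $i\in\beta\setminus\al$, then $(A^\al)_{ii}>0$ by (\ref{ppt}), so $\al\cup\{i\}\in\Delta$. Induction on $|\al|$ finishes the proof.
\end{proof}

We can now characterize the matrices that have a continuous selection. The local step in the second half of the proof is Robinson's strong regularity argument \cite{rob}.

\begin{theorem}\label{char}
A matrix is in $CS$ if and only if it has a pivot family. It is in $CS_a$ if and only if it has a pivot family containing $\emptyset$. For any pivot family $\Delta$ of $A$ there is a continuous selection $\zeta$ such that, for all $q\in\Omega(A)$ and $\gamma\subseteq[n]$,
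\begin{equation}\label{basis}
\zeta(q)_{\bar\gamma}=0\ \text{ and }\ (q+A\zeta(q))_\gamma=0\quad\Longrightarrow\quad\gamma\in\Delta .
\end{equation}
\end{theorem}
\begin{proof}
For $p_A(\al)\neq0$, define the linear map $z^\al$ by $z^\al(q)_\al=-A_{\al\al}^{-1}q_\al$ and $z^\al(q)_{\bar\al}=0$. It solves LCP$(q,A)$ for $q\in\pos C(\al)$. Let $O_\al\subseteq\Omega(A)$ be the interior of that cone.

A continuous selection that agrees with $z^\al$ at one point of $O_\al$ agrees with it on all of $O_\al$. Indeed, the set of agreement is closed in the connected set $O_\al$. It is also open, because the strict inequalities $z_\al>0$, $w_{\bar\al}>0$ persist nearby and force $w_\al=0$, $z_{\bar\al}=0$.

Let $\zeta$ be a continuous selection, and let $\Delta$ consist of the sets $\al$ with $p_A(\al)\neq0$ and $\zeta=z^\al$ on $O_\al$. Choose $q\in\Omega(A)$ outside the finitely many proper subspaces spanned by columns of $[I,-A]$, and put $\al=\supp\zeta(q)$. Then $q\in\pos C(\al)$, and the choice of $q$ forces $p_A(\al)\neq0$ and $q\in O_\al$. Hence $\al\in\Delta$, so $\Delta$ is nonempty. If $\zeta$ is anchored, then $\emptyset\in\Delta$.

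To check the pivot condition at $\al\in\Delta$, apply a PPT and assume $\al=\emptyset$. Suppose $a_{ik}>0$ for some $k$. The vector $q=e-e_i$ is in $\Omega(A)$, since $q+\epsilon A_{\cdot k}>0$ for small $\epsilon>0$. By continuity, $\zeta(q)=0$. For small $t>0$, the solution $z=\zeta(q-te_i)$ therefore has $w_j>0$, and so $z_j=0$, for all $j\neq i$. Now $w_i=-t+a_{ii}z_i\geq0$ gives $a_{ii}>0$, $z_i>0$ and $w_i=0$. Thus $\{i\}\in\Delta$, and $\Delta$ is a pivot family.

Conversely, let $\Delta$ be a pivot family and put
\[
\Sigma=\bigcup_{\al\in\Delta}\{(q,z^\al(q)): q\in\Omega(A)\cap\pos C(\al)\}.
\]
This set is nonempty and closed in $\Omega(A)\times R^n$. As there are finitely many maps $z^\al$, the projection $\Sigma\to\Omega(A)$ is proper.

We show that the projection is a local homeomorphism at each $(q^0,z^0)\in\Sigma$. After a PPT, we may assume $\emptyset\in\Delta$, $q^0\geq0$ and $z^0=0$. Let $\beta=\{i:q^0_i=0\}$. By Lemma \ref{sub}, $A_{\beta\beta}\in P$ and all subsets of $\beta$ are in $\Delta$. Let $\xi(q)$ be the solution of LCP$(q_\beta,A_{\beta\beta})$ extended by zeros, with $\xi=0$ if $\beta=\emptyset$. The map $\xi$ is continuous and $\xi(q^0)=0$. For $(q,z)$ near $(q^0,0)$ we have $(q+Az)_{\bar\beta}>0$, so $z\in\text{SOL}(q,A)$ if and only if $z=\xi(q)$. Moreover $\xi(q)=z^\gamma(q)$ for $\gamma=\supp\xi(q)\in\Delta$. Hence $\Sigma$ coincides with the graph of $\xi$ near $(q^0,0)$. Note also that any $\gamma$ with $(q^0+Az^0)_\gamma=0$ is a subset of $\beta$, and so belongs to $\Delta$.

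A proper local homeomorphism from a nonempty locally compact Hausdorff space to a connected open subset of $R^n$ is a covering map. Since $\Omega(A)$ is convex, this covering is trivial. So every point of $\Sigma$ lies on the graph of a continuous selection contained in $\Sigma$, and this selection satisfies (\ref{basis}). If $\emptyset\in\Delta$, the selection through $(e,0)$ vanishes on $O_\emptyset$ and is anchored.
\end{proof}

By Theorems \ref{hz} and \ref{char}, every hidden $Z$-matrix is in $CS$. So is every matrix with property $(**)$, since all the sets $\al$ with $p_A(\al)\neq0$ then form a pivot family. Our first main theorem strengthens (\ref{FP}) on the whole class.

\begin{theorem}\label{main}
Let $A\in CS$; in particular, $A$ may be any hidden $Z$-matrix.
\begin{enumerate}[(i)]
\item $A\in P$ if and only if $Ax>0$ for some $x>0$.
\item $A$ is row adequate if and only if $Ax\geq0$ for some $x>0$.
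\item $A$ is row sufficient if and only if $Ax\geq0$ and $x+Ax>0$ for some $x\geq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x\geq0$ and $Ax\geq0$. Every $y\in F^*(A)$ satisfies $0\leq y^TAx=x^TA^Ty\leq0$, and therefore
\begin{equation}\label{orth}
y\circ Ax=0,\qquad x\circ A^Ty=0.
\end{equation}
These equations are linear in $y$. By Theorem \ref{char} and Lemma \ref{key}(i), they hold for every $y$ with $y\circ A^Ty\leq0$. They give $y=0$ if $Ax>0$, they give $A^Ty=0$ if $x>0$, and they give $y\circ A^Ty=0$ if $x+Ax>0$. This proves that the three conditions on $x$ are sufficient.

For necessity, take $x,y$ from Theorem \ref{kT}, and note that $y\circ A^Ty\leq0$. If $A\in P$, then $y=0$, so $x>0$ and $Ax>0$. If $A$ is row adequate, then $A^Ty=0$, so $x>0$. If $A$ is row sufficient, then each $i$ has $y_i=0$ or $(A^Ty)_i=0$, so $(Ax)_i>0$ or $x_i>0$.
\end{proof}

Part (i) contains the theorems of \cite{pang} and \cite{mps2} quoted in the introduction. It is observed in \cite{jdd} that (\ref{FP}) fails when $x$ is only nonnegative. The following statement remains true.

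\begin{corol}
Let $A\in CS$, $x\geq0$ and $Ax\geq0$. The principal submatrices of $A$ on $\supp(Ax)$, $\supp x$ and $\supp(x+Ax)$ are, respectively, a $P$-matrix, row adequate and row sufficient, whenever these sets are nonempty.
\end{corol}
\begin{proof}
If $h\circ A_{\beta\beta}^Th\leq0$, then the extension $y$ of $h$ by zeros satisfies $y\circ A^Ty\leq0$. Apply (\ref{orth}) for each of the three choices of $\beta$.
\end{proof}

To characterize the $P_0$ property, we need to know that a continuous selection still exists after a diagonal shift.

\begin{defn}
A class of square matrices, of arbitrary orders, is \emph{hereditary} if it is closed under taking a principal submatrix, taking the PPT on a single positive diagonal entry, and adding a nonnegative diagonal matrix.
\end{defn}

\begin{theorem}\label{her}
The class $CS_a$ is hereditary.
\end{theorem}
\begin{proof}
Let $\Delta$ be a pivot family for $A$ with $\emptyset\in\Delta$. Principal submatrices are covered by Lemma \ref{sub}(i). If $a_{ii}>0$, then $\{i\}\in\Delta$, so $A^{\{i\}}\in CS_a$.

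For diagonal shifts it suffices to treat $B=A+de_1e_1^T$ with $d>0$. By (\ref{ppt}), the members of $\Delta$ with $p_A(\al)>0$ form a pivot family, so we assume that there are no others. Define
\[
\Delta'=\{\al: p_B(\al)>0,\text{ and }\al\text{ or }\al\sd1\text{ belongs to }\Delta\}.
\]
It contains $\emptyset$. Fix $\al\in\Delta'$ and let $M'=B^\al$. Since $m'_{ii}=p_B(\al\sd i)/p_B(\al)$, the following two assertions show that $\Delta'$ is a pivot family for $B$:
\begin{enumerate}[(a)]
\item if $i\neq1$ and $m'_{ii}>0$, then $\al\sd i$ or $\al\sd\{1,i\}$ belongs to $\Delta$;
\item if $m'_{ii}\leq0$, then $M'_{i\cdot}\leq0$.
\end{enumerate}

Suppose first that $1\notin\al$. Then $p_A(\al)=p_B(\al)>0$, so $\al\sd1\in\Delta$ implies $\al\in\Delta$. Thus $\al\in\Delta$ in any case. Both assertions follow from $M'=A^\al+de_1e_1^T$.

Now suppose that $1\in\al$. If $\al\sd1\in\Delta$, put
\[
\gamma=\al\sd1,\qquad M=A^\gamma,\qquad \pi=m_{11}+d,\qquad t=1/\pi.
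\]
Otherwise put
\[
\gamma=\al,\qquad M=A^\gamma,\qquad \pi=1+dm_{11},\qquad t=d/\pi.
\]
In both cases $\gamma\in\Delta$ and $\pi=p_B(\al)/p_A(\gamma)>0$. Consequently $t>0$ and $tm_{11}<1$.

In the first case, $M'$ is the PPT of $M+de_1e_1^T$ on its first diagonal entry, so $m'_{11}=1/\pi>0$. In the second case, substituting $(Az)_1=(Bz)_1-dz_1$ in the equations defining $M$ gives $M'_{1\cdot}=M_{1\cdot}/\pi$. This row is nonpositive because $\gamma\sd1\notin\Delta$. Hence (b) holds for $i=1$. The same computations give, in both cases,
\[
m'_{i1}=m_{i1}/\pi,\qquad m'_{ij}=m_{ij}-t\,m_{i1}m_{1j}\qquad(i,j\neq1).
\]
Fix $i\neq1$. If $m_{1i}>0$, the pivot condition gives $m_{11}>0$ and $\gamma\sd1\in\Delta$. Then $t<1/m_{11}$, and the entries $(i,1)$ and $(i,i)$ of $A^{\gamma\sd1}$ are
\begin{equation}\label{two}
m_{i1}/m_{11}\qquad\text{and}\qquad \mu=m_{ii}-m_{i1}m_{1i}/m_{11}.
\end{equation}

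To prove (a), let $m'_{ii}>0$. If $m_{ii}>0$, then $\gamma\sd i\in\Delta$. Otherwise $M_{i\cdot}\leq0$, and $m'_{ii}>0$ forces $m_{i1}<0<m_{1i}$. Then (\ref{two}) applies and $\mu>m'_{ii}>0$, so $\gamma\sd\{1,i\}\in\Delta$. Either conclusion gives (a).

To prove (b), let $m'_{ii}\leq0$. Suppose that $m_{i1}>0$. The pivot condition gives $m_{ii}>0$, and hence $m_{1i}>0$. By (\ref{two}), row $i$ of $A^{\gamma\sd1}$ has a positive entry, so $\mu>0$. But then $m'_{ii}>\mu>0$, a contradiction. Therefore $m_{i1}\leq0$ and $m'_{i1}\leq0$. The vector $y=e_i-tm_{i1}e_1$ is nonnegative, and
\[
(M^Ty)_1=m_{i1}(1-tm_{11})\leq0,\qquad (M^Ty)_j=m'_{ij}\quad(j\neq1).
\]
Thus $y\circ M^Ty\leq0$. Since $M$ has a pivot family containing $\emptyset$, Lemma \ref{key}(ii) gives $M^Ty\leq0$. This proves (b).
\end{proof}

Our second main theorem gives the exact hypothesis for the conclusion of (\ref{FP}).

\begin{theorem}\label{p0}
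For $A\in CS$ the following are equivalent.
\begin{enumerate}[(a)]
\item $A\in P_0$.
\item $A\in E_0$.
\item There is no nonzero $y\in F^*(A)$ with $\supp y\subseteq\supp(A^Ty)$.
\item $v(A+\epsilon I)>0$ for every $\epsilon>0$.
\item LCP$(q,A)$ has exactly one solution for every $q\in\Omega(A)$.
\end{enumerate}
When they hold, the only pivot family for $A$ is $\{\al:p_A(\al)>0\}$. Moreover, $p_A(\al)=0$ if and only if some nonzero $y\in F^*(A)$ has $y_{\bar\al}=0$ and $(A^Ty)_\al=0$.
\end{theorem}
\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) and (e)$\Rightarrow$(b) follow from Theorem \ref{kP}(ii) and (iii). Condition (d) fails exactly when $A^Ty\leq-\epsilon y$ for some $\epsilon>0$ and some nonzero $y\geq0$. Hence (c) and (d) are equivalent.

Assume (c) and (d). Let $\Delta$ be a pivot family and let $\al$ be a member of least cardinality. For $i\in\al$ we have $\al\sd i\notin\Delta$, so $\eta(\al,i)\in F^*(A)$ by (\ref{eta}). The vector $y=\sum_{i\in\al}\eta(\al,i)\in F^*(A)$ has $y_{\bar\al}=0$ and $(A^Ty)_i=-1$ for $i\in\al$. By (c), $\al=\emptyset$. Thus $A\in CS_a$, and Theorem \ref{her} gives $A+\epsilon I\in CS_a$ for all $\epsilon>0$. By (d) and Theorem \ref{main}(i), these are $P$-matrices. This proves (a).

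For (a)$\Rightarrow$(e) we use a standard perturbation argument for $P_0$-matrices; compare \cite{jg}. Let $\zeta$ be a continuous selection and $q\in\Omega(A)$. Suppose that $z'\in\text{SOL}(q,A)$ differs from $\zeta(q)$. Take a closed ball centred at $\zeta(q)$ that excludes $z'$. For small $\epsilon>0$, the continuous map $u\mapsto\zeta(q+\epsilon(u-z'))$ is defined on the ball and sends it into itself. By Brouwer's theorem it has a fixed point $u\neq z'$. Both $u$ and $z'$ solve LCP$(q-\epsilon z',A+\epsilon I)$, which contradicts $A+\epsilon I\in P$.

Finally, assume (a)--(e) and let $\Delta$ be any pivot family. If $p_A(\al)\neq0$, then $\pos C(\al)$ meets $\Omega(A)$. If it meets $\Omega(A)$ at $q$, then the unique solution at $q$ has $z_{\bar\al}=0$ and $w_\al=0$, so $\al\in\Delta$ by (\ref{basis}). If $\al\in\Delta$, then $p_A(\al)\neq0$. These three conditions are therefore equivalent.

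In particular, if $p_A(\al)=0$, then $\pos C(\al)$ can be separated from $\Omega(A)$. This gives a nonzero $y\in F^*(A)$ with $y^TC(\al)\leq0$. As the columns of $C(\al)$ lie in $F(A)$, we get $y^TC(\al)=0$, which is the stated condition. Conversely, that condition makes $C(\al)$ singular.
\end{proof}

\begin{remk}
For hidden $Z$-matrices, the equivalence of (a)--(d) can also be derived from Pang's theorem and the small shifts used in the proof of \cite[Theorem 3.7]{jdd}; see also \cite{chu,dn}. That argument needs the matrices $X$ and $Y$, which a $CS$-matrix need not have. The implication (e)$\Rightarrow$(a) is due to Stone \cite{stone}. The implication (b)$\Rightarrow$(e) sharpens the uniqueness statement of \cite[Theorem 3.7]{jdd}. That theorem requires all feasible bases to be nondegenerate, whereas one nondegenerate feasible basis already gives $q\in\Omega(A)$.
\end{remk}

\begin{corol}\label{complete}
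Suppose that (\ref{hid}) holds and $A\in P_0$. Then $X$ is a $K$-matrix, and every principal submatrix $B$ of $A$ satisfies $BX'=Y'$ for a $K$-matrix $X'$ and a $Z$-matrix $Y'$. In particular, $B$ is a hidden $Z$-matrix.
\end{corol}
\begin{proof}
By Theorem \ref{p0}, the family of Theorem \ref{hz} contains $\emptyset$, so $X=W(\emptyset)\in K$. As in \cite{jdd}, the equation $AX=Y$ gives
\[
A_{\beta\beta}\bigl(X_{\beta\beta}-X_{\beta\bar\beta}X_{\bar\beta\bar\beta}^{-1}X_{\bar\beta\beta}\bigr)
=Y_{\beta\beta}-Y_{\beta\bar\beta}X_{\bar\beta\bar\beta}^{-1}X_{\bar\beta\beta}.
\]
By Theorem \ref{kK}, the matrix $X'$ in parentheses is a $K$-matrix and the right side is a $Z$-matrix. Take $r^T=e^T(X')^{-1}$ and $s=0$.
\end{proof}

Next we describe all the $CS$-matrices that satisfy the hypothesis of (\ref{FP}). Related results on $P_0$-matrices with exactly one zero principal minor appear in \cite{cs,mnt}.

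\begin{theorem}\label{struct}
Let $A\in R^{n\times n}$ and $k=n-\rank A$. The following are equivalent.
\begin{enumerate}[(a)]
\item $A\in CS$, and $Ax\geq0$ for some $x>0$.
\item The kernel of $A^T$ has a basis $y^1,\ldots,y^k\geq0$ with pairwise disjoint supports $\gamma_1,\ldots,\gamma_k$, and $p_A(\al)>0$ whenever $\al$ contains none of the sets $\gamma_j$.
\end{enumerate}
In that case $\rank A^2=\rank A$, and for every $\al\subseteq[n]$,
\begin{equation}\label{rk}
\rank A_{\al\al}=|\al|-\#\{j:\gamma_j\subseteq\al\}.
\end{equation}
In particular, every nonsingular principal submatrix is a $P$-matrix.
\end{theorem}
\begin{proof}
Assume (a), and let $L=\ker A^T$. By Theorem \ref{main}, $A$ is row adequate, so $A\in P_0$ and $F^*(A)\subseteq L$. Row adequacy also shows that extension by zeros gives an isomorphism
\begin{equation}\label{ker}
\ker A_{\al\al}^T\cong\{y\in L:\supp y\subseteq\al\}.
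\end{equation}
Let $\gamma_1,\ldots,\gamma_m$ be the distinct minimal supports of nonzero vectors in $L$. Then $p_A(\gamma_j)=0$, so Theorem \ref{p0} provides a nonzero $y^j\in F^*(A)\subseteq L$ supported in $\gamma_j$. By minimality its support equals $\gamma_j$. The support of any nonzero $y\in L$ contains some $\gamma_j$, and it can be reduced by subtracting a multiple of $y^j$. Hence the $y^j$ span $L$.

Suppose that two of the supports meet, say $\gamma_1$ and $\gamma_2$. Then $\delta=\gamma_1\setminus\gamma_2$ is a nonempty proper subset of $\gamma_1$. For large $\lambda$, the vector $y^1-\lambda y^2$ is positive exactly on $\delta$. Among the vectors of $L$ that are positive exactly on $\delta$, choose $y$ with minimal support. This support contains some $\gamma_j$, and $\gamma_j\not\subseteq\delta$ by the minimality of $\gamma_1$. So $y$ has a negative entry in $\gamma_j$. Add to $y$ the least positive multiple of $y^j$ that cancels a negative entry. The result is still positive exactly on $\delta$ and has smaller support, a contradiction.

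The supports are therefore disjoint, and $m=k$. Now (\ref{ker}) gives (\ref{rk}), and (b) follows because $A\in P_0$. Deleting one index from each $\gamma_j$ leaves a positive principal minor of order $n-k$. Hence the coefficient of $t^k$ in $\det(tI+A)$ is positive. The eigenvalue zero then has algebraic and geometric multiplicity $k$, so $\rank A^2=\rank A$.

Assume (b), and let $\Delta$ consist of the sets that contain no $\gamma_j$. Let $\al\in\Delta$. If $\al\sd i\in\Delta$, then $(A^\al)_{ii}>0$ by (\ref{ppt}). Otherwise $i\notin\al$ and $i\in\gamma_j\subseteq\al\cup\{i\}$ for some $j$. Then $\eta(\al,i)=y^j/y^j_i\in F^*(A)$, so $(A^\al)_{i\cdot}\leq0$ by (\ref{eta}). Thus $\Delta$ is a pivot family and $A\in CS$. For $\al\notin\Delta$, the rows of $A$ indexed by $\al$ are dependent. So $A$ is row adequate by Theorem \ref{kP}(iv), and Theorem \ref{main}(ii) supplies $x$.
\end{proof}

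The first example below shows that $CS$ is strictly larger than the hidden $Z$ class, even under the hypothesis of (\ref{FP}). The second shows what is gained within the hidden $Z$ class.

\begin{examp}
Let
\[
A=\left[\begin{array}{rrrr}2&3&0&-5\\0&2&3&-5\\3&0&2&-5\\-5&-5&-5&15\end{array}\right].
\]
Then $Ae=A^Te=0$. The principal minors of order two equal $4$ or $5$, and those of order three equal $35$. Theorem \ref{struct}, with $k=1$ and $y^1=e$, gives $A\in CS$ and $A\in P_0$.

Suppose that $A$ is a hidden $Z$-matrix. By Corollary \ref{complete}, its leading submatrix $B$ of order three satisfies $BX=Y$ with $X\in K$ and $Y\in Z$. The entries $(3,1)$, $(1,2)$ and $(2,3)$ of $Y$ give
\[
-x_{31}\geq\tfrac32x_{11},\qquad -x_{12}\geq\tfrac32x_{22},\qquad -x_{23}\geq\tfrac32x_{33}.
\]
Let $u^T=e^TX^{-1}>0$. The three inequalities in $u^TX>0$ imply $u_1>u_3$, $u_2>u_1$ and $u_3>u_2$, which is impossible. So $A$ is not a hidden $Z$-matrix.
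\end{examp}

\begin{examp}
Let
\[
A_1=\left[\begin{array}{rr}1&1\\-1&0\end{array}\right],\quad
A_2=\left[\begin{array}{rr}0&-1\\0&0\end{array}\right],\quad
A_3=\left[\begin{array}{rr}-2&-1\\-1&-2\end{array}\right].
\]
The matrix $A_1$ is hidden $Z$, with $X=\left[\begin{smallmatrix}1&-1\\0&1\end{smallmatrix}\right]$, $r=(1,2)^T$ and $s=0$. The other two are $Z$-matrices. Neither $A_1$ nor $A_2$ satisfies the hypothesis of (\ref{FP}). However, $x=e_2$ shows by Theorem \ref{main}(iii) that $A_1$ is row sufficient. The matrix $A_2$ is not row sufficient, but it satisfies the conditions of Theorem \ref{p0}. The matrix $A_3\in CS$ violates $(**)$, since the first row of $A_3^{-1}$ is $(-\frac23,\frac13)$.
\end{examp}

The linear programming test for the $P_0$ property in \cite{jdd} can be inconclusive. Theorem \ref{p0}(c) gives a test that decides every $A\in CS$. It needs neither a pivot family nor the matrices $X,Y$.

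\medskip\noindent\textbf{Algorithm:}\\
Step I: Set $\beta=[n]$.\\
Step II: Find an optimal solution $(y,u)$ of
\[
\begin{array}{ll}
\text{maximize}& e^Tu\\
\text{subject to}& A^Ty+u\leq0,\quad y\geq0,\quad y_{\bar\beta}=0,\quad 0\leq u\leq e,
\end{array}
\]
and set $\beta'=\{i\in\beta:u_i=1\}$.\\
Step III: If $\beta'=\emptyset$, report $A\in P_0$. If $\beta'=\beta$, report $A\notin P_0$. Otherwise replace $\beta$ by $\beta'$ and return to Step II.

\medskip At most $n$ linear programs are solved. The admissible vectors $y$ form a convex cone, so an optimal $u$ has $u_i=1$ exactly when some admissible $y$ has $(A^Ty)_i<0$. Hence the support of any vector violating (c) stays inside $\beta'$ at every iteration, which justifies the first report. If $\beta'=\beta\neq\emptyset$, the optimal $y$ itself violates (c), which justifies the second.

Finally we determine how far (\ref{FP}) can be extended. The matrices $YX^{-1}$ with $X\in K$ and $Y\in Z$ form a hereditary class. This follows from the proofs of Theorem \ref{hz} and Corollary \ref{complete}, together with $(A+D)X=Y+DX$. That class contains every $Z$-matrix and every hidden $Z$-matrix in $P_0$, so it is natural to ask for the largest hereditary class on which (\ref{FP}) holds. Let $\overline{CS_a}$ be the topological closure of $CS_a$, taken in each order.

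\begin{theorem}\label{max}
The classes $CS_a$ and $\overline{CS_a}$ are hereditary. Let $\mathcal M$ be any hereditary class.
\begin{enumerate}[(i)]
\item Every $A\in\mathcal M$ with $Ax\geq0$ for some $x>0$ is row adequate if and only if $\mathcal M\subseteq CS_a$.
\item The implication (\ref{FP}) holds for every $A\in\mathcal M$ if and only if $\mathcal M\subseteq\overline{CS_a}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The class $CS_a$ is hereditary by Theorem \ref{her}. So is its closure, because the three operations are continuous and positivity of a pivot is an open condition.

Sufficiency in (i) is Theorem \ref{main}(ii). For sufficiency in (ii), let $A=\lim A_l$ with $A_l\in CS_a$, and let $x>0$ and $Ax\geq0$. For fixed $\epsilon>0$ and large $l$ we have $(A_l+\epsilon I)x>0$. Hence $A_l+\epsilon I\in P$ by Theorems \ref{her} and \ref{main}(i). Letting $l\to\infty$ and then $\epsilon\to0$ gives $A\in P_0$.

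For necessity, call $\al$ \emph{reachable} for a matrix $B$ if it can be obtained from $\emptyset$ by changing one index at a time, with $p_B>0$ on every set visited. Suppose $B\in\mathcal M\setminus CS_a$. The reachable sets do not form a pivot family, so there are a reachable $\al$ and indices $i\neq j$ such that $M=B^\al$ has $m_{ii}\leq0<m_{ij}$. By (\ref{ppt}), $M$ is obtained from $B$ by positive diagonal pivots. Thus $\mathcal M$ contains, up to the order of the two indices,
\[
T=\left[\begin{array}{cc}m_{ii}+d_1&m_{ij}\\ m_{ji}&m_{jj}+d_2\end{array}\right]\qquad\text{for all }d_1,d_2\geq0.
\]
For large $d_2$ the second column is positive, and then $Tx>0$ for some $x>0$.

In case (i), take $d_1=-m_{ii}$. Then $e_1\circ T^Te_1=0$ but $T^Te_1\neq0$, so $T$ is not row adequate. This contradiction proves $\mathcal M\subseteq CS_a$.

In case (ii), let $A\in\mathcal M$ and $\epsilon>0$. Suppose that $B=A+\epsilon I$ is not in $CS_a$, and take $\al,i,j$ as above. For diagonal $D$ near $\epsilon I$, the matrix $A+D$ is in $\mathcal M$, the set $\al$ is still reachable, and the entry $(i,j)$ of $(A+D)^\al$ is still positive. The polynomial $f(D)=p_{A+D}(\al\sd i)$ is nonzero, is affine in each diagonal entry of $D$, and satisfies $f(\epsilon I)\leq0$. Its value at $\epsilon I$ is the average of its values at the vertices of any coordinate box centred there. If $f$ were nonnegative near $\epsilon I$, it would therefore vanish on a neighbourhood, which is impossible.

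We can thus replace $B$ by a nearby $A+D$ for which $m_{ii}<0<m_{ij}$. With $d_1=0$, the matrix $T$ violates (\ref{FP}). Hence $A+\epsilon I\in CS_a$ for all $\epsilon>0$, and $A\in\overline{CS_a}$.
\end{proof}

\section{Conclusion}
The Fiedler--Pt\'ak theorem for hidden $Z$-matrices depends only on the existence of a continuous selection of solutions, a property that can be read from a family of principal pivot transforms. Under this weaker assumption, a vector $x>0$ with $Ax\geq0$ exists exactly when $A$ is row adequate, and a family of disjoint index sets then gives the ranks of all principal submatrices. Row sufficiency and the $P_0$ property also have exact descriptions by linear inequalities. Among hereditary classes, $CS_a$ is the largest on which the strengthened theorem holds, and its closure is the largest on which the original implication holds.

\end{document}
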